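# THE MINIMAL PENALTY FOR VARIANCE FUNCTION SELECTION BY RESTRICTED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Restricted Maximum Likelihood (REML) in Gaussian regression when the vector of log-variances is modelled by a $q$-dimensional affine space. The mean is a piecewise polynomial on an arbitrary partition, or more generally has at most $s$ free coefficients in each cell. For fixed $q$ and $s$ we prove that the expected maximum of the restricted log-likelihood ratio, in the worst case over designs and variance models, is $(\lfloor q/2\rfloor+o(1))\log n$. No identifiability or boundedness conditions are imposed. For even $q$ this is Schwarz's penalty, although the constant comes from counting vertices of polytopes. Consequently, for lists of variance models with $l$ pieces of fixed dimension $t$, each piece being a union of cells, the worst-case minimal penalty is $\lfloor t/2\rfloor\,l\log n$. A larger constant gives an oracle inequality which allows both the mean and the variance to be misspecified. With a smaller one the largest model may be selected with probability tending to one. For arbitrary linear mean models we obtain bounds of order $q\log n$, without the sharp constant.

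*Key words and phrases*: heteroscedastic regression, minimal penalty, model selection, oracle inequality, restricted likelihood, Upper Bound Theorem.

## I. Introduction

Consider the heteroscedastic regression model

$$Y_i=m_i+e^{\eta^0_i/2}\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent $N(0,1)$ errors. Since Harvey (1976) it has been customary to use linear models both for the mean $m$ and for the log-variance $\eta^0$. If the number $p$ of mean parameters is proportional to $n$, maximum likelihood estimates of the variance can be inconsistent (Neyman and Scott (1948)). The usual remedy is the REML method of Patterson and Thompson (1971), applied to (1) by Verbyla (1993).

Ledwina and Mielniczuk (2010) modelled $m$ and $\eta^0$ by piecewise polynomials and proposed to choose the partitions by penalized likelihood or penalized restricted likelihood. They proved consistency of the first rule for a fixed finite list of models. In the second rule a variance model of dimension $q$ is charged $\frac12q\log(n-p)$, by analogy with Schwarz (1978). That rule was examined only by simulation, and risk bounds for growing lists and misspecified models were left open. The question underlying these problems is how much the restricted likelihood can overfit when $p$ is large.

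The available theory of REML does not answer it. Cressie and Lahiri (1993) and Jiang (1996, 1997) give asymptotic results under conditions which make the parameters identifiable. The finite-sample results of Crainiceanu and Ruppert (2004), Dicker and Erdogdu (2017) and Ekvall and Bottai (2025) concern covariances which are linear in the parameters. Gendre (2008) proves an oracle inequality for selecting a mean and a variance by a different method, using replicated data and a bound on the ratio of the variances. In model (1) the variance of an error contrast is a sum of exponentials of the parameters. The restricted log-likelihood need not be concave, and its information matrix may be singular.

We answer the question for piecewise polynomial means and arbitrary affine models of the log-variance. In the worst case, a model of fixed dimension $q$ raises the restricted log-likelihood above its value at the truth by

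$$(\lfloor q/2\rfloor+o(1))\log n .$$

Divergent likelihood ratios are known in other non-identifiable models; see Hartigan (1985) for mixtures and Fukumizu (2003) for a lower bound of order $\log n$ in neural networks. Here the constant is determined, and the upper bound is uniform over designs. This yields a minimal penalty in the sense of Birgé and Massart (2007).

The constant does not arise from a Laplace approximation. A polytope in $\mathbb R^q$ with $n$ facets has $O(n^{\lfloor q/2\rfloor})$ vertices (McMullen (1970)). We show that the parameter values compatible with the data can be grouped around the vertices of a few convex polytopes. These polytopes may have far more than $n$ facets, so an extension of McMullen's bound is needed.

Sections II.A–II.C describe the models and the selection rule, and Sec. II.D states the results. Proofs are given in Sec. III, except for the polytope bound, which is proved in the Appendix.

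## II. Statistical framework and results

### A. Models for the mean and the variance

We condition on the explanatory variables. A *design* is a linear subspace $\mathcal M\subset\mathbb R^n$ of dimension $p$, used as a model for $m$. It is an *$s$-block design* if $\{1,\dots,n\}$ is divided into cells, indexed by $c$, and $\mathcal M$ is the product over the cells of spaces of dimension at most $s$. The number and the sizes of the cells are arbitrary. Piecewise polynomials of degree less than $s$, on any partition of an interval and with any design points, give such a design. A general design is regarded as having a single cell.

A *variance model* is an affine subspace $T\subset\mathbb R^n$. It need not contain $\eta^0$.

Let the columns of $\Gamma$ form a basis of $\mathcal M^\perp$, chosen cell by cell, and put

$$U=\Gamma^TY,\qquad \Sigma_\eta=\Gamma^T\operatorname{diag}(e^{\eta_1},\dots,e^{\eta_n})\Gamma .$$

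Write $p_\Sigma$ for the density of $N(0,\Sigma)$, and abbreviate $p_{\Sigma_\eta}$ to $p_\eta$. The restricted log-likelihood and its ratio are

$$\mathcal L(\eta)=\log p_\eta(U),\qquad \Lambda(\eta)=\mathcal L(\eta)-\mathcal L(\eta^0).$$

The symbols $P_0$ and $E_0$ refer to the case $m\in\mathcal M$, in which $U$ has density $p_{\eta^0}$.

If $e^{\lambda_j}$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, set

$$d(\Sigma,\Sigma')=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad D(\Sigma,\Sigma')=-\log\int\sqrt{p_\Sigma p_{\Sigma'}}=\sum_j\psi(\lambda_j),$$

where $\psi(\lambda)=\frac12\log\cosh(\lambda/2)$. The function $\psi$ is convex, $\frac14$-Lipschitz and comparable to $\min(\lambda^2,|\lambda|)$. Our loss is the Bhattacharyya distance $D(\eta)=D(\Sigma_{\eta^0},\Sigma_\eta)$, which remains meaningful when $\eta$ is not identifiable. Euclidean and Frobenius norms are denoted by $\|\cdot\|$.

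### B. Properties of the restricted model

**(C1)** The function $d$ is a metric (Bhatia (2007), Ch. 6). Up to absolute constants, $\min\{1,d(\Sigma,\Sigma')\}$ is comparable to $\min\{1,\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|\}$.

**(C2)** The matrix $\Sigma_\eta$ is block diagonal, with one block $\Sigma^c_\eta$ for each cell. The quantities $\Lambda$, $D$ and $d^2$ are sums over cells and do not depend on the choice of $\Gamma$.

After dividing $Y_i$ by $e^{\eta_i^0/2}$, which preserves the block structure, we may therefore assume in proofs that $\eta^0=0$ and $\Gamma^T\Gamma=I$. If $g_i^T$ are the rows of $\Gamma$, then, omitting zero rows,

$$\Sigma_\eta=\sum_iw_i(\eta)u_iu_i^T,\qquad w_i(\eta)=\|g_i\|^2e^{\eta_i},\quad u_i=g_i/\|g_i\|. \tag{2}$$

**(C3)** If $e^{\lambda_j}$ are the eigenvalues of $\Sigma_\eta^{-1}\Sigma_{\eta'}$ and $F$ is increasing with $F(0)=0$, then $\sum_jF(|\lambda_j|)\le\sum_iF(|\eta_i-\eta_i'|)$. In particular $d(\Sigma_\eta,\Sigma_{\eta'})\le\|\eta-\eta'\|$.

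**(C4)** In a cell $c$ of an $s$-block design, delete the $s$ largest and the $s$ smallest of the numbers $\eta'_i-\eta_i$. The sum of squares of the remaining ones is at most $d(\Sigma^c_\eta,\Sigma^c_{\eta'})^2$.

To verify (C3) and (C4), rescale so that $\eta=0$ and $\Gamma^T\Gamma=I$, and arrange the $\eta_i'$ and the $\lambda_j$ in decreasing order. Cauchy's interlacing theorem gives $\eta'_{j+p}\le\lambda_j\le\eta'_j$. Now compare positive and negative parts separately. For (C4) this is done within one cell, where $p\le s$.

### C. Penalized restricted likelihood

For $0<\gamma\le1/2$ define

$$\kappa_\gamma(T)=\frac1{1-\gamma}\log E_0\sup_{\eta\in T}\exp\{(1-\gamma)\Lambda(\eta)+\gamma D(\eta)\}.$$

By the inequalities of Jensen and Markov, for $x\ge0$,

$$E_0\sup_T\Lambda\le\kappa_\gamma(T),\qquad P_0\Big(\sup_T\Lambda>\kappa_\gamma(T)+x\Big)\le e^{-x/2}. \tag{3}$$

We say that $T$ *has $l$ pieces of dimension $t$* if the observations are divided into $l$ sets, each a union of cells, and $T$ is the product over these sets of affine spaces of dimension at most $t$. By independence, $\kappa_\gamma$ is then additive over the pieces.

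Let $\{T_l\}$ be a list of variance models, indexed by a finite or infinite set of positive integers, with penalties $\operatorname{pen}_l$. Since maxima need not be attained, $(\hat l,\hat\eta)$ denotes any measurable choice with $\hat\eta\in T_{\hat l}$ and

$$\mathcal L(\hat\eta)-\operatorname{pen}_{\hat l}\ \ge\ \sup_l\sup_{\eta\in T_l}\{\mathcal L(\eta)-\operatorname{pen}_l\}-1. \tag{4}$$

The design $\mathcal M$ is the same for all $l$.

### D. Main results

**THEOREM 1.** *Fix integers $q,s\ge1$. For every $\delta>0$ there are $\gamma\in(0,1/2]$ and $n_0$, depending only on $q,s,\delta$, such that for $n\ge n_0$,*

$$\kappa_\gamma(T)\le(\lfloor q/2\rfloor+\delta)\log n \tag{5}$$

*for every $s$-block design with at most $n$ observations, every $\eta^0$ and every variance model $T$ of dimension at most $q$. Moreover, with the outer supremum taken over the same range,*

$$\lim_{n\to\infty}\ \frac1{\log n}\ \sup_{\mathcal M,\eta^0,T}\ E_0\sup_{\eta\in T}\Lambda(\eta)=\lfloor q/2\rfloor . \tag{6}$$

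For general designs, and for dimensions growing with $n$, we have a simpler bound.

**THEOREM 2.** *There is an absolute constant $C_0$ such that $\kappa_{1/2}(T)\le C_0\dim(T)\log n$ for every $n\ge2$, every design with at most $n$ observations, every $\eta^0$ and every variance model $T$.*

The next result allows both models to be wrong. The approximation errors are measured by

$$B_c=\min_{\mu\in\mathcal M}\sum_{i\in c}(m_i-\mu_i)^2e^{-\eta_i^0},\qquad \Delta_l=\inf_{\eta\in T_l}\sum_{i=1}^n\big(e^{|\eta_i-\eta_i^0|}-1\big)^2 .$$

**THEOREM 3.** *Assume one of the following conditions.*

(a) *The design is an $s$-block design, $T_l$ has $l$ pieces of dimension $t$, $\operatorname{pen}_l\ge Kl\log n$ for some $K>\lfloor t/2\rfloor$, and $n\ge n_0(s,t,K)$.*

(b) *The design and the models are arbitrary, $n\ge2$, and $\operatorname{pen}_l\ge C_0\dim(T_l)\log n+2x_l$, where $\sum_le^{-x_l}\le1$.*

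*Then, for all $m,\eta^0\in\mathbb R^n$, the supremum in (4) is almost surely finite and*

$$E\,D(\hat\eta)\le C\Big\{\inf_l(\Delta_l+\operatorname{pen}_l)+\sum_cB_c^2+1\Big\}, \tag{7}$$

*where $C=C(s,t,K)$ under* (a) *and $C=2$ under* (b).

*Under* (a)*, put $\delta=(K-\lfloor t/2\rfloor)/3$. If $m\in\mathcal M$ and $\eta^0\in T_{l_0}$, then $\hat l\le(\operatorname{pen}_{l_0}+1)/(\delta\log n)$ with probability at least $1-2n^{-\delta/2}$.*

The constant in (a) cannot be lowered, and the logarithm in the resulting risk bound cannot be removed.

**THEOREM 4.** (i) *Fix $t\ge2$ and $L\ge1$. For all large $n$ there are a $1$-block design, a vector $\eta^0$ and models $T_1,\dots,T_L$ containing $\eta^0$, where $T_l$ has $l$ pieces of dimension $t$, such that*

$$\sup_{T_l}\Lambda/\log n\to l\lfloor t/2\rfloor\quad\text{in $P_0$-probability},\qquad l=1,\dots,L.$$

*Hence $P_0(\hat l=L)\to1$ if $\operatorname{pen}_l=Kl\log n$ with $K<\lfloor t/2\rfloor$.*

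(ii) *For all large $n$ there are a $1$-block design and a two-dimensional model $T$ such that every estimator $\hat\eta$ based on $U$ satisfies $\sup_{\eta^0\in T}E_0D(\hat\eta)\ge c_0\log n$, with an absolute constant $c_0>0$.*

REMARK 1. The models of Ledwina and Mielniczuk (2010) have the structure required in (a) when the mean partition refines the variance partitions. Suppose also that $\log(n-p)\sim\log n$. Then their penalty $\frac12tl\log(n-p)$ satisfies (a) for every odd $t$, including the value $t=1$ used in their simulations. For even $t$ it does so after multiplication by any fixed number greater than $1$. The length of the list is unrestricted. Unlike their rule, however, (4) keeps the mean model fixed.

REMARK 2. The right side of (7) has no term proportional to $p$, and the squared errors $B_c$ are squared again. Suppose that the design points are equally spaced, the cells contain boundedly many points, the variances are bounded below and the mean is $\alpha$-Hölder with $\alpha\le1$. A piecewise constant mean model then gives $n^{-1}\sum_cB_c^2=O(n^{-4\alpha})$. This is the effect of the mean identified by Wang et al. (2008).

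REMARK 3. The lower bounds are worst-case statements. They use matched pairs and a variance model which distinguishes the two members of a pair. In regular cases $\sup_T\Lambda$ is of course bounded in probability. We do not decide the boundary case $K=\lfloor t/2\rfloor$, nor whether (5) holds without block structure.

## III. Proofs of the main results

Except in Sec. III.E we use the normalization (2). Put $S(\rho)=\{\eta\in T:D(\eta)\le\rho\}$. If $T$ is a point, then $\kappa_\gamma(T)\le0$ by (8) below, so we assume $\dim T=q\ge1$.

### A. Proof of Theorem 2

This is a bracketing argument in the manner of Wong and Shen (1995). Here $C$ denotes absolute constants.

**LEMMA 1.** *For every design, $\rho\ge1$ and $0<\varepsilon\le1$, the set $S(\rho)$ can be divided into at most $(Cn^2\rho/\varepsilon)^q$ classes such that $\Sigma_{\eta'}\preceq(1+\varepsilon)\Sigma_\eta$ whenever $\eta,\eta'$ belong to the same class.*

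*Proof.* On $S(\rho)$ the eigenvalues of $\Sigma_\eta$ lie in $[e^{-H},e^H]$, where $H=4\rho+2$. In particular $w_i\le e^H$. Put $\omega=e^{-H}/n$, and classify $\eta$ by the integer parts of $(4/\varepsilon)\log(w_i(\eta)+\omega)$. The class is determined by membership in $h\le Cn^2\rho/\varepsilon$ half-spaces of $T$, so there are at most $(h+1)^q$ classes. Within a class,

$$\Sigma_{\eta'}-\Sigma_\eta\preceq\frac\varepsilon2\sum_i(w_i(\eta)+\omega)u_iu_i^T\preceq\varepsilon\Sigma_\eta .\qquad∎$$

By Hölder's inequality, every positive definite $\Sigma$ satisfies

$$E_0(p_\Sigma/p_I)^{1-\gamma}\le e^{-2\gamma D(I,\Sigma)}. \tag{8}$$

For an integer $r\ge1$ apply Lemma 1 with $\rho=r$ and $\varepsilon=1/n$. In each class meeting the shell $\{r-1\le D<r\}$ choose a point $\eta'$ of the shell, and put $\Sigma=(1+1/n)\Sigma_{\eta'}$. Every $\eta$ in the class satisfies $\Sigma_\eta\preceq\Sigma\preceq(1+1/n)^2\Sigma_\eta$, whence $p_\eta\le e\,p_\Sigma$. Also $D(I,\Sigma)\ge r-2$, since $\psi$ is $\frac14$-Lipschitz. Thus (8) gives

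$$E_0\sup_{r-1\le D(\eta)<r}e^{(1-\gamma)\Lambda(\eta)+\gamma D(\eta)}\le(Cn^3r)^qe^{-\gamma r}. \tag{9}$$

For $\gamma=1/2$ the sum over $r$ is at most $(Cn^3q)^q$. As $q\le n$, Theorem 2 follows. ∎

### B. The entropy of a neighbourhood of the truth

The following bound is the main part of the proof of Theorem 1. Write $\nu=\lfloor q/2\rfloor$.

**PROPOSITION 1.** *Fix $q,s\ge1$, $A\ge1$ and $0<\varepsilon\le1$, and let $\rho=A\log n$. In an $s$-block design with at most $n$ observations, let $X\subset S(\rho)$ be a finite set such that $d(\Sigma_\eta,\Sigma_{\eta'})>\varepsilon$ for distinct $\eta,\eta'\in X$. Then $|X|\le n^{\nu+o(1)}$, uniformly in the design, $T$ and $X$.*

We need a geometric lemma. Consider convex functions on $\mathbb R^q$ of the form

$$f=\ell_0+\sum_{j=1}^W(\ell_j)_+ \tag{10}$$

with affine $\ell_j$. The hyperplanes $\{\ell_j=0\}$, $j\ge1$, are the *walls* of $f$. A finite family of such functions is *generic* if any $j$ of its walls meet in a flat of dimension $q-j$ (empty for $j>q$), and at most $q$ of the functions vanish at any one point.

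Every finite family becomes generic after an arbitrarily small change of coefficients. First perturb the walls, and then the constant terms of the $\ell_0$. The second step works because a piecewise affine image of $\mathbb R^q$ in $\mathbb R^{q+1}$ is a null set.

**LEMMA 2.** *Let $\Omega\subset\mathbb R^q$ be a $q$-simplex and $N\ge1$. Let $\mathcal F$ be a generic family consisting of $L$ classes. Suppose that class $j$ contains $M_j$ functions, each with at most $W_j$ walls, where $W_j\ge1$ and $M_jW_j^3\le N$. Then*

$$P(\mathcal F)=\{x\in\Omega:f(x)\le0\text{ for all }f\in\mathcal F\}$$

*is a union of at most $C(q,L)N^{\lfloor q/2\rfloor}$ simplices.*

The proof is in the Appendix.

*Proof of Proposition 1.* Fix $0<\delta<1/2$ and let $n$ be large. Constants $C$ may depend on $q,s,A,\varepsilon,\delta$.

*Step 1: reduction to boundedly many variable terms in each cell.* Regard the coordinates $\eta_i$ as linear functionals on the linear span of $T$, which has dimension at most $q+1$. Among the functionals of a cell $c$, choose a basis of their span having maximal volume. By Cramer's rule the other functionals are combinations of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, $2s+1$ times in all. Let $E_c$ be the set of removed indices and $E=\bigcup_cE_c$. Then

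$$|E_c|\le b:=(2s+1)(q+1).$$

For a given $\eta\in T$, one of the $2s+1$ bases avoids the $2s$ indices deleted in (C4). Hence $\eta_i^2\le(q+1)d(I,\Sigma_\eta^c)^2$ for all $i\in c\setminus E_c$. Use this for the deleted indices and (C4) for the others. This gives, on $S(\rho)$,

$$\sum_{i\notin E}\eta_i^2\le Cd(I,\Sigma_\eta)^2\le C\rho^2 .$$

The vectors $(\eta_i)_{i\notin E}$ lie in a space of dimension at most $q+1$. So $X$ splits into at most $C\rho^{q+1}$ parts, on each of which they are within $\varepsilon/4$ of a fixed vector. It suffices to treat one part, again called $X$.

Identify $T$ with $\mathbb R^q$. Let $\Sigma(x)$ be the matrix (2) with the coordinates outside $E$ replaced by that fixed vector, and drop zero rows from $E$. Then

$$\Sigma^c(x)=G_c+\sum_{i\in E_c}w_i(x)u_iu_i^T,$$

where $G_c\succeq0$ is constant and each $\log w_i$ is affine. By (C3), the matrices $\Sigma(x)$, $x\in X$, are more than $\varepsilon/2$ apart and satisfy $d(I,\Sigma(x))\le C\rho$. By (C1)–(C3) we also have

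$$\sum_ca_c(x)^2\le C\rho\quad(x\in X),\qquad\text{where }a_c(x)=\min\{1,\|\Sigma^c(x)-I\|\}. \tag{11}$$

*Step 2: covering $X$ by simplices.* For $i\in E_c$ consider the convex function

$$\phi_i(x)=u_i^T\Sigma(x)u_i-1=\alpha_i+\sum_{j\in E_c}(u_i^Tu_j)^2w_j(x),\qquad \alpha_i\ge-1 .$$

We claim that $X$ is covered by at most $Cn^\nu\log^2n$ simplices, every point $v$ of which satisfies

$$\sum_{i\in E}\min\{1,\phi_i(v)_+\}^2\le Cn^{4\delta}. \tag{12}$$

We first approximate the sublevel sets of $\phi_i$. Fix a $q$-simplex $\Omega\supset X$ and let $0<\tau\le1$. Let $g$ be the maximum of zero and of the tangents to $e^y$ at those points $y\le2$ where $e^{y/2}$ is a multiple of $(\tau/(3b))^{1/2}$. For $y\ge y_0$, the error of the tangent at $y_0$ is at most $3(e^{y/2}-e^{y_0/2})^2$. Thus $g$ is convex and nondecreasing, has at most $C\tau^{-1/2}$ break points, and satisfies

$$0\le g(y)\le e^y\quad(y\in\mathbb R),\qquad g(y)\ge e^y-\tau/b\quad(y\le2).$$

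Write each nonzero term of the sum in $\phi_i$ as $e^{\ell(x)}$ and replace it by $g(\ell(x))$. Call the result $\tilde\phi_i$, so that $\tilde\phi_i\le\phi_i$. If $\tilde\phi_i(x)\le3\tau$, then each $g(\ell(x))\le4$. This forces $\ell(x)\le2$, and hence $\phi_i(x)\le4\tau$.

We use the values $\tau_j=n^{-j\delta}$, $0\le j\le\lceil1/(2\delta)\rceil$. Perturb all the functions $\tilde\phi_i-2\tau$, by less than $\tau$ on $\Omega$, to a generic family $\{f_{i,\tau}\}$ of the form (10). Each $f_{i,\tau}$ has at most $C\tau^{-1/2}$ walls, and on $\Omega$,

$$\phi_i\le\tau\ \Longrightarrow\ f_{i,\tau}\le0\ \Longrightarrow\ \phi_i\le4\tau . \tag{13}$$

Let $V(x)=\{(i,\tau):f_{i,\tau}(x)>0\}$. The walls divide $\mathbb R^q$ into at most $n^C$ sets on which all $f_{i,\tau}$ are affine. Hence $V(x)$ takes at most $n^C$ values.

We now use random sampling, as in Haussler and Welzl (1987) and Clarkson and Shor (1989). Form a family $\mathcal F$ by keeping each $f_{i,\tau}$ independently with probability $\tau^2n^{-\delta}$. It has three properties.

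1. By Markov's inequality, with probability at least $1-Cn^{-\delta}$ at most $n\tau^2$ functions are kept for each $\tau$. Lemma 2 then applies with $N=Cn$ and one class for each $\tau$.

2. With probability at least $1-n^C\exp(-n^\delta)$, for every $v\in P(\mathcal F)$ and every $\tau$ there are at most $n^{2\delta}\tau^{-2}$ indices $i$ with $f_{i,\tau}(v)>0$. This is a union bound over the values of $V$.

3. For $x\in X$, (11) and (13) show that at most $C\rho\tau^{-2}$ indices have $f_{i,\tau}(x)>0$. Hence $x\in P(\mathcal F)$ with probability at least $1/2$. This event depends on $x$ only through $V(x)$.

Take $\lceil\log^2n\rceil$ independent copies of $\mathcal F$. With positive probability, the events in 1 and 2 occur for all copies and their polytopes cover $X$. Fix such a choice, and decompose the polytopes by Lemma 2.

It remains to check (12) at a point $v$ of one of these polytopes. We use property 2 and (13). At most $n^{2\delta}$ indices have $\phi_i(v)>4$. The indices with $4\tau_j<\phi_i(v)\le4\tau_{j-1}$ contribute at most $16n^{4\delta}$ for each $j$. The rest contribute at most $16$, because the last $\tau_j$ is at most $n^{-1/2}$. This proves the claim.

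*Step 3: a common envelope near each vertex.* Assign each $x\in X$ to a simplex containing it, and to a vertex of that simplex with the largest barycentric coordinate. This divides $X$ into at most $Cn^\nu\log^2n$ clusters.

Fix a cluster $\mathcal C$. Its points have the form $x=\sum_{j=0}^q\beta_j(x)v_j$ with $\beta_0(x)\ge1/(q+1)$, where vertices are repeated if necessary. We show that the maximum over $\mathcal C$ can be taken inside the sum in (11):

$$\sum_co_c^2\le Cn^{4\delta},\qquad\text{where }o_c=\max_{x\in\mathcal C}a_c(x). \tag{14}$$

For $i\in E_c$ and $x\in\mathcal C$ put $J_i(x)=\sum_j\beta_j(x)w_i(v_j)-w_i(x)$. Since $\phi_i-w_i$ is convex and $-\phi_i\le a_c$,

$$J_i(x)\le\sum_j\beta_j(x)\phi_i(v_j)-\phi_i(x)\le\sum_j\phi_i(v_j)_++a_c(x). \tag{15}$$

On the other hand, $\log w_i$ is affine, and $y-z-z\log(y/z)\ge(\sqrt y-\sqrt z)^2$ for $y,z>0$. Therefore

$$J_i(x)=\sum_j\beta_j(x)\Big\{w_i(v_j)-w_i(x)-w_i(x)\log\frac{w_i(v_j)}{w_i(x)}\Big\}\ge\frac{\big(\sqrt{w_i(v_0)}-\sqrt{w_i(x)}\big)^2}{q+1}. \tag{16}$$

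Choose a set $Z\subset\mathcal C$ of at most $2q+2$ points as follows. It contains the vertices of a simplex of maximal volume, in the affine hull of $\mathcal C$, among those with vertices in $\mathcal C$. For each $j$ it also contains a point $z_j$ maximizing $\beta_j$ on $\mathcal C$. By the first requirement, every $x\in\mathcal C$ is an affine combination of $Z$ with coefficients in $[-1,1]$.

Put $e_i=\sum_{z\in Z}J_i(z)$. We claim that on $\mathcal C$ the function $w_i$ differs from an affine function by at most $Ce_i$. Let $y_i(x)=\log\{w_i(x)/w_i(v_0)\}$, which is affine in $x$.

Suppose first that $|y_i|\le1$ on $Z$. Then $|y_i(x)|\le\sum_{z\in Z}|y_i(z)|\le C$ on $\mathcal C$, and (16) gives

$$|w_i(x)-w_i(v_0)(1+y_i(x))|\le Cw_i(v_0)\sum_{z\in Z}y_i(z)^2\le Ce_i .$$

Suppose next that $|y_i(z)|>1$ for some $z\in Z$. Then (16) gives $w_i(v_0)\le Ce_i$, and a second application gives $w_i\le Ce_i$ on all of $Z$. For $x\in\mathcal C$, convexity yields

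$$w_i(x)\le\sum_j\beta_j(z_j)w_i(v_j)\le\sum_j\{w_i(z_j)+J_i(z_j)\}\le Ce_i,$$

so the zero function will do.

Thus $\Sigma^c(\cdot)$ is within $C\sum_{i\in E_c}e_i$ of an affine map on $\mathcal C$. Expressing $x$ through $Z$, we obtain

$$o_c\le\sum_{z\in Z}a_c(z)+C\sum_{i\in E_c}\min(1,e_i).$$

Together with (11), (12) and (15), this proves (14).

*Step 4: the size of a cluster.* Fix $x_*\in\mathcal C$ and a number $H\le C\rho$ such that $d(I,\Sigma(x))\le H$ on $X$. We associate with each $x\in\mathcal C$ a vector $\xi(x)$, with at most $b$ coordinates for each cell.

- If $o_c\le1/2$, take the coordinates of $\Sigma^c(x)-\Sigma^c(x_*)$ in an orthonormal basis of the span of $\{u_iu_i^T:i\in E_c\}$. They are bounded by $2o_c$.
- If $o_c>1/2$, take the numbers $\log(w_i(x)+e^{-H})-\log(w_i(x_*)+e^{-H})$, $i\in E_c$. They are bounded by $C\rho$.

By (14), the vector of these bounds has norm at most $C\rho n^{2\delta}\le n^{3\delta}$.

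In cells of the first kind $\Sigma^c(x)\succeq I/2$. In cells of the second kind $(w_i(x)+e^{-H})u_i^T\Sigma(x)^{-1}u_i\le2$. Hence, whenever $\|\xi(x)-\xi(x')\|\le1$,

$$\|\Sigma(x)^{-1/2}(\Sigma(x')-\Sigma(x))\Sigma(x)^{-1/2}\|\le C\|\xi(x)-\xi(x')\|.$$

By (C1) and Step 1, the vectors $\xi(x)$, $x\in\mathcal C$, are at least $1/C$ apart.

Each condition $\xi_j(x)>y$ can be written as $\theta_0+\sum_{i=1}^b\theta_i\exp(\zeta_i^Tx)>0$, with $(\theta,\zeta)$ depending only on $(j,y)$. We use two known facts.

- A family of sets defined by a single first-order formula in $(\mathbb R,+,\cdot,<,\exp)$ has finite Vapnik–Chervonenkis dimension (Wilkie (1996); van den Dries (1998), Ch. 5).
- A VC-subgraph class of index $V$ with envelope $F$ can be covered by $C(V)u^{-2V}$ balls of radius $u\|F\|$ in $L^2$ of any probability measure, for $0<u<1$ (van der Vaart and Wellner (1996), Theorem 2.6.7).

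By the first fact, the functions $j\mapsto\xi_j(x)$ form a VC-subgraph class whose index is bounded in terms of $q$ and $b$ alone. The second, applied to the uniform measure on the coordinates, gives $|\mathcal C|\le Cn^{C_1\delta}$, where $C_1$ depends only on $q$ and $s$.

Collecting the factors, the original set has at most $C(\log n)^{q+3}n^{\nu+C_1\delta}$ points. Since $\delta$ is arbitrary, the proposition follows. ∎

### C. Proof of Theorem 1

Fix $\delta>0$ and $A\ge1$, and let $\rho=A\log n$. We first bound the integral of Shtarkov (1987) over $S(\rho)$. We claim that for large $n$,

$$E_0\sup_{S(\rho)}e^{\Lambda}=\int\sup_{\eta\in S(\rho)}p_\eta\le n^{\nu+\delta}. \tag{17}$$

For fixed $\varepsilon\le1$, Proposition 1 covers $\{\Sigma_\eta:\eta\in S(\rho)\}$ by $n^{\nu+o(1)}$ balls of radius $\varepsilon$ in the metric $d$. Let $\mathcal B$ be the part of this set in one ball. After a linear change of variables the centre of the ball is $I$. In the rest of the proof of (17), $C$ denotes absolute constants.

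Let $G\sim N(0,I)$ and

$$Q(\Sigma)=\tfrac12\{G^T(I-\Sigma^{-1})G-\operatorname{tr}(I-\Sigma^{-1})\}.$$

The variable $\log(p_\Sigma/p_I)(G)$ equals $Q(\Sigma)$ minus a Kullback–Leibler distance. Hence $\int\sup_{\mathcal B}p_\Sigma\le E\exp\sup_{\mathcal B}Q$. In the ball we have $\|\Sigma^{-1}-\Sigma'^{-1}\|\le Cd(\Sigma,\Sigma')$. The moment generating function of a Gaussian quadratic form therefore gives

$$E\exp\frac{|Q(\Sigma)-Q(\Sigma')|}{Cd(\Sigma,\Sigma')}\le2 .$$

By Lemma 1, for $j\ge1$ the set $\mathcal B$ has an $\varepsilon2^{-j}$-net with $N_j\le(Cn^3\rho2^j/\varepsilon)^q$ points. Take $\{I\}$ as the net of level $0$. Link each point of level $j$ to a nearest point of level $j-1$, and let $Q_j$ be the largest absolute increment of $Q$ along these links. Then $\sup_{\mathcal B}Q\le\sum_jQ_j$, and $E\exp(Q_j/\theta_j)\le2N_j$ with $\theta_j=C\varepsilon2^{-j}$. If $\varepsilon$ is so small that $\sum_j\theta_j\le1$, Hölder's inequality gives, for large $n$,

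$$E\exp\sup_{\mathcal B}Q\le\prod_j(2N_j)^{\theta_j}\le n^{Cq\varepsilon}.$$

Choosing $\varepsilon$ with $Cq\varepsilon<\delta/2$ proves (17).

Now take $\gamma\in(0,1/2)$ with $\gamma C_0q\le\delta$. Choose $A$ so large that the bounds (9), summed over $r>A\log n$, total at most $1$. On $S(\rho)$ write

$$e^{(1-\gamma)\Lambda+\gamma D}=\big(e^{\Lambda}\big)^{1-2\gamma}\big(e^{\Lambda/2+D/2}\big)^{2\gamma}.$$

Hölder's inequality, (17) and Theorem 2 give

$$\exp\{(1-\gamma)\kappa_\gamma(T)\}\le1+n^{(1-2\gamma)(\nu+\delta)+\delta}.$$

Hence $\kappa_\gamma(T)\le(\nu+4\delta)\log n$ for large $n$. The same $\gamma$ serves for all smaller dimensions, so (5) follows on renaming $\delta$.

The upper bound in (6) follows from (3). For the lower bound note that $\sup_T\Lambda\ge0$ if $\eta^0\in T$. This settles $q=1$. For $q\ge2$, combine it with the lower estimate proved in Sec. III.E for $L=1$ and $t=q$. ∎

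### D. Proof of Theorem 3

We follow the information-theoretic approach of Barron and Cover (1991) and Zhang (2006), adding a symmetrization to deal with the mean.

Under (b) take $\gamma=1/2$ and use Theorem 2. Under (a) take $\gamma$ from Theorem 1, with $q=t$ and $\delta=(K-\lfloor t/2\rfloor)/3$. By additivity,

$$\kappa_\gamma(T_l)\le(\lfloor t/2\rfloor+\delta)\,l\log n. \tag{18}$$

In both cases, with $n$ large under (a), the variable

$$R=\sup_l\sup_{\eta\in T_l}\{(1-\gamma)(\Lambda(\eta)-\operatorname{pen}_l)+\gamma D(\eta)\}$$

satisfies

$$E_0e^R\le\sum_l\exp\{(1-\gamma)(\kappa_\gamma(T_l)-\operatorname{pen}_l)\}\le1 .$$

In particular $R$ is finite almost everywhere, and so is the supremum in (4).

For a general mean, the blocks $U_c\sim N(\mu_c,I)$ are independent and $\|\mu_c\|^2=B_c$. Changing the sign of any $U_c$ leaves $R$ unchanged. So $R$ has the same law as under the product $\bar P$ of the mixtures $\frac12N(\mu_c,I)+\frac12N(-\mu_c,I)$. The density of such a mixture with respect to $N(0,I)$ has second moment $\cosh B_c$. The variational inequality for the Kullback–Leibler distance now gives

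$$ER\le\mathrm{KL}(\bar P\|P_0)+\log E_0e^R\le\sum_c\log\cosh B_c\le\tfrac12\sum_cB_c^2 .$$

For any $l$ and $\eta\in T_l$, (4) implies

$$\gamma D(\hat\eta)\le R+(1-\gamma)\{-\Lambda(\eta)+\operatorname{pen}_l+1\}.$$

If $e^{\lambda_j}$ are the eigenvalues of $\Sigma_\eta$, then

$$-E\Lambda(\eta)=\tfrac12\sum_j(e^{-\lambda_j}-1+\lambda_j)+\tfrac12\sum_c\mu_c^T\{(\Sigma_\eta^c)^{-1}-I\}\mu_c\le\tfrac12\sum_j(e^{|\lambda_j|}-1)^2+\tfrac14\sum_cB_c^2 .$$

By (C3), this proves (7) with $C=1/\gamma$.

Finally assume (a), $m\in\mathcal M$ and $\eta^0\in T_{l_0}$. By (3) and (18), outside an event of probability at most $\sum_ln^{-\delta l/2}\le2n^{-\delta/2}$ we have $\sup_{T_l}\Lambda-\operatorname{pen}_l\le-\delta l\log n$ for all $l$. By (4), $\Lambda(\hat\eta)-\operatorname{pen}_{\hat l}\ge-\operatorname{pen}_{l_0}-1$. The bound on $\hat l$ follows. ∎

### E. Proof of Theorem 4

Let the cells be pairs, each with its own constant mean. Observations left over form cells of size one with free means and contribute nothing. The first member of a pair has log-variance $0$. The second has log-variance $h(x)$, where $x$ is an integer covariate of the pair. The contrast of the pair then has variance $(1+e^{h(x)})/2$.

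(i) Let $\nu=\lfloor t/2\rfloor$, and take one pair at each site $x=1,\dots,\lfloor n/2\rfloor$. To define $T_l$, divide the sites into $l$ nearly equal intervals. On each interval let $h$ be any polynomial of degree $2\nu$ with leading coefficient $-n$. Each piece has dimension $2\nu\le t$. The true function $h^0(x)=-nx^{2\nu}$ belongs to every model.

With independent standard normal variables $Z_x$, we have

$$\Lambda=\frac12\sum_x\{Z_x^2(1-1/v_x)-\log v_x\},\qquad v_x=\frac{1+e^{h(x)}}{1+e^{h^0(x)}} .$$

In each interval let $x_1,\dots,x_\nu$ be the sites with the largest $Z_x^2$, and choose

$$h(x)=\log\log n-n\prod_{j=1}^\nu(x-x_j)^2 .$$

These polynomials are the ones which show that cyclic polytopes are neighbourly (Gale (1963)).

At the chosen sites $v_x\sim\log n$ and $Z_x^2=(2+o_P(1))\log n$. At all other sites $|v_x-1|\le e^{-n}\log n$, so their total contribution is $o_P(1)$. Hence $\sup_{T_l}\Lambda\ge(l\nu-o_P(1))\log n$. The reverse estimate follows from (3), (5) and additivity.

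For $K<\nu$, the maximum of $\Lambda-\operatorname{pen}_l$ over $T_l$ is therefore $\{l(\nu-K)+o_P(1)\}\log n$, and the statement on $\hat l$ follows.

(ii) Take $r=\lceil\log n\rceil$ pairs at each of $M=\lfloor n/(2r)\rfloor$ sites. Let $T$ consist of the quadratics $h$ with leading coefficient $-n$, and consider $h_j(x)=-n(x-j)^2$ for $j=1,\dots,M$. Under $h_j$ the contrasts have variance $1$ at site $j$ and $\frac12+O(e^{-n})$ elsewhere.

The Kullback–Leibler distance of this law from $N(0,I/2)$ is $r(1-\log2)/2+o(1)$, which is less than $\frac14\log M$ for large $n$. By Fano's inequality, every rule for identifying $j$ errs with probability at least $1/2$ for some $j$.

For $j\ne j'$, the log-variances of the $r$ contrasts at site $j$ under $h_j$ and $h_{j'}$ differ by $\log2+o(1)$. By convexity of $\psi$, the losses of any $\eta$ under these two hypotheses sum to at least $2r\psi(1/3)$. Identify $j$ by minimizing the loss of $\hat\eta$. An error then implies a loss of at least $r\psi(1/3)$, which proves the claim. ∎

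REMARK 4. Divergence also occurs under homoscedasticity. In (i) with $l=1$, let the leading coefficient and the common log-variance of the first members be free. This gives a linear model of dimension $2\nu+2$ containing the constants. If $\eta^0=0$, setting that common log-variance equal to $\log2$ and repeating the calculation gives $\sup_T\Lambda\ge(\nu-o_P(1))\log n$. The ordinary likelihood is unbounded in this example: fit the means to the first members and let their variance tend to zero.

## Appendix. Proof of Lemma 2

Constants depend only on $q$ and $L$. The polytope $P=P(\mathcal F)$ is defined by the $q+1$ inequalities describing $\Omega$, together with the inequalities

$$\ell_0+\sum_{j\in J}\ell_j\le0,$$

one for each $f\in\mathcal F$ and each subset $J$ of its walls. At a point $x\in P$, such an inequality is tight only if $f(x)=0$ and $J$ contains all $j$ with $\ell_j(x)>0$ and none with $\ell_j(x)<0$. By genericity, at most $C$ inequalities are tight at any point of $P$.

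Call an $r$-dimensional flat $A$ *transversal* if any $j$ walls meet it in a flat of dimension $r-j$ or not at all. Let $N_a(\mathcal F,A)$ be the number of sets of at most $a$ inequalities which are simultaneously tight at some point of $P\cap A$. The empty set is counted if $P\cap A\neq\emptyset$. We prove that for transversal $A$,

$$N_a(\mathcal F,A)\le CN^{e(r,a)},\qquad e(r,a)=\max\Big\{\bar a,\frac{r+\bar a-1}3\Big\},\quad\bar a=\min\{a,\lfloor r/2\rfloor\}. \tag{19}$$

Note that

$$e(r,a)\le(r+a)/3,\qquad e(q,q)=\lfloor q/2\rfloor. \tag{20}$$

### A. Reduction to $a\le r/2$

We use the argument of Seidel (1995). Suppose that $P\cap A\ne\emptyset$, and relax all inequalities by small generic positive amounts. In $A$ this gives a simple $r$-polytope $P^*$. By compactness, if the amounts are small enough, then $P^*$ has at least as many vertices as $P\cap A$. Moreover, every set of inequalities tight at a point of $P^*$ is then tight at some point of $P\cap A$.

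Fix a generic linear functional on $A$. At each vertex of $P^*$, at least $\lceil r/2\rceil$ edges go up or at least $\lceil r/2\rceil$ go down. These edges span a face of which the vertex is the lowest or the highest point. That face is defined by at most $\lfloor r/2\rfloor$ tight inequalities. Hence

$$\#\{\text{vertices of }P\cap A\}\le2N_{\lfloor r/2\rfloor}(\mathcal F,A). \tag{21}$$

A set of inequalities which is tight somewhere in $P\cap A$ is tight at a vertex, and each vertex carries at most $C$ such sets. Thus $N_a\le CN_{\lfloor r/2\rfloor}$ for every $a$. As $N_0\le1$, it suffices to prove (19) for $1\le a\le r/2$.

### B. Induction on the number of classes

If there are no classes, then $P=\Omega$ and (19) is clear. Otherwise discard empty classes, and number the rest so that $W_1$ is the largest of the $W_j$.

Distribute the functions of every class as evenly as possible among $M_1$ groups. Each group then contains exactly one function of class 1. A set of at most $a$ inequalities involves at most $a$ groups. Fix one of the $M_1^a$ sequences of $a$ groups. We count the tight sets which involve only these groups and $\Omega$.

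Let $\mathcal F'$ consist of the functions in these groups which are not of class 1, and put $N'=2qN/M_1$. Since $W_j^3\le W_1^3\le N/M_1$, we have

$$a\lceil M_j/M_1\rceil W_j^3\le N' .$$

So the induction hypothesis applies to $\mathcal F'$, with $N'$ in place of $N$. Let $\mathcal H$ be the set of walls of the class 1 functions in the chosen groups. Then $|\mathcal H|\le C(N')^{1/3}$.

The tight sets containing no inequality of class 1 number at most $N_a(\mathcal F',A)\le C(N')^{e(r,a)}$.

Any other tight set consists of some inequalities of class 1 and a set $S$ of at most $a-1$ inequalities defining $P(\mathcal F')$. All of them are tight at a point $x$ of the convex set

$$F_S=\{x\in P(\mathcal F')\cap A:\ S\text{ is tight at }x\}.$$

The sign vector of $x$ with respect to $\mathcal H$ determines the class 1 inequalities up to $C$ possibilities.

The number of sign vectors occurring on a convex set $F$ is at most $\sum_B2^{|B|}$, where $B$ runs over the subsets of $\mathcal H$ whose intersection meets $F$. This follows by induction on $|\mathcal H|$, because a new hyperplane splits only those sign classes which it meets, each into at most three.

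Write $A_B=A\cap\bigcap_{H\in B}H$. If $A_B$ is nonempty, it has dimension $r-|B|$ and is transversal for $\mathcal F'$. Sum over $S$, and use the induction hypothesis and (20). The tight sets of the second kind number at most

$$C\sum_{B\subset\mathcal H}N_{a-1}(\mathcal F',A_B)\le C\sum_{j=0}^r(N')^{j/3}(N')^{(r-j+a-1)/3}\le C(N')^{e(r,a)} .$$

Finally sum over the sequences of groups. Since $a\le e(r,a)$,

$$N_a(\mathcal F,A)\le CM_1^a(N/M_1)^{e(r,a)}\le CN^{e(r,a)},$$

which proves (19).

By (19)–(21) with $A=\mathbb R^q$, the polytope $P$ has at most $CN^{\lfloor q/2\rfloor}$ vertices. Each vertex lies in at most $C$ faces, so the barycentric subdivision of $P$ has at most $CN^{\lfloor q/2\rfloor}$ simplices. ∎

## References

A. R. Barron and T. M. Cover (1991), *Minimum complexity density estimation*, IEEE Trans. Inform. Theory 37, 1034–1054.

R. Bhatia (2007), *Positive Definite Matrices*, Princeton Univ. Press, Princeton.

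L. Birgé and P. Massart (2007), *Minimal penalties for Gaussian model selection*, Probab. Theory Related Fields 138, 33–73.

K. L. Clarkson and P. W. Shor (1989), *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4, 387–421.

C. M. Crainiceanu and D. Ruppert (2004), *Likelihood ratio tests in linear mixed models with one variance component*, J. Roy. Statist. Soc. B 66, 165–185.

N. Cressie and S. N. Lahiri (1993), *The asymptotic distribution of REML estimators*, J. Multivariate Anal. 45, 217–233.

L. H. Dicker and M. A. Erdogdu (2017), *Flexible results for quadratic forms with applications to variance components estimation*, Ann. Statist. 45, 386–414.

L. van den Dries (1998), *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, Cambridge.

K. O. Ekvall and M. Bottai (2025), *Uniform inference in linear mixed models*, arXiv:2507.19633.

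K. Fukumizu (2003), *Likelihood ratio of unidentifiable models and multilayer neural networks*, Ann. Statist. 31, 833–851.

D. Gale (1963), *Neighborly and cyclic polytopes*, Proc. Sympos. Pure Math. 7, 225–232.

X. Gendre (2008), *Simultaneous estimation of the mean and the variance in heteroscedastic Gaussian regression*, Electron. J. Statist. 2, 1345–1372.

J. A. Hartigan (1985), *A failure of likelihood asymptotics for normal mixtures*, in: Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer, Vol. II, 807–810.

A. C. Harvey (1976), *Estimating regression models with multiplicative heteroscedasticity*, Econometrica 44, 461–465.

D. Haussler and E. Welzl (1987), *ε-nets and simplex range queries*, Discrete Comput. Geom. 2, 127–151.

J. Jiang (1996), *REML estimation: Asymptotic behavior and related topics*, Ann. Statist. 24, 255–286.

J. Jiang (1997), *Wald consistency and the method of sieves in REML estimation*, Ann. Statist. 25, 1781–1803.

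T. Ledwina and J. Mielniczuk (2010), *Variance function estimation via model selection*, Appl. Math. (Warsaw) 37, 387–411.

P. McMullen (1970), *The maximum numbers of faces of a convex polytope*, Mathematika 17, 179–184.

J. Neyman and E. L. Scott (1948), *Consistent estimates based on partially consistent observations*, Econometrica 16, 1–32.

H. D. Patterson and R. Thompson (1971), *Recovery of inter-block information when block sizes are unequal*, Biometrika 58, 545–554.

G. Schwarz (1978), *Estimating the dimension of a model*, Ann. Statist. 6, 461–464.

R. Seidel (1995), *The upper bound theorem for polytopes: an easy proof of its asymptotic version*, Comput. Geom. 5, 115–116.

Yu. M. Shtarkov (1987), *Universal sequential coding of single messages*, Problems Inform. Transmission 23, 175–186.

A. W. van der Vaart and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

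A. P. Verbyla (1993), *Modelling variance heterogeneity: residual maximum likelihood and diagnostics*, J. Roy. Statist. Soc. B 55, 493–508.

L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008), *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist. 36, 646–664.

A. J. Wilkie (1996), *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9, 1051–1094.

W. H. Wong and X. Shen (1995), *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Statist. 23, 339–362.

T. Zhang (2006), *From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation*, Ann. Statist. 34, 2180–2210.
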